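\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\cO{\mathcal{O}}
\def\thetav{{\bm{\theta}}}
\def\muv{{\bm{\mu}}}
\def\uv{{\bm{u}}}
\def\w{{\bm{w}}}
\def\y{{\bm{y}}}
\def\1{{\bm{1}}}
\def\conv{\mathsf{conv}}
\def\kl{\mathsf{kl}}
\def\KL{\mathsf{KL}}
\def\TC{\mathsf{TC}}
\def\maxo{\mathsf{max}_\Omega}
\def\ycwo{\bm{y}^C_{\bm{w},\Omega}}
\def\yko{\bm{y}^k_{\bm{1},\Omega}}

\title{Quantifying the Order Dependence of Differentiable\\ Knapsack and Top-$k$ Operators via Entropy Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
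\maketitle

\begin{abstract}
Smoothing the Bellman recursions of the Knapsack and Top-$k$ problems gives differentiable layers, but their output can depend on the order in which the items are listed. Among separable regularizers, only Shannon's negative entropy is known to avoid this, and all others are known to fail. In this paper, we measure the failure, without assuming separability or smoothness. It is governed by a single number $\Delta$, which for a smooth regularizer $\psi(q)=\Omega(q,1-q)$ is the oscillation of $q(1-q)\psi''(q)$. For Top-$k$, we prove that the largest change of the smoothed value under reordering is asymptotic to $\frac{\Delta}{2}\log\min(k,n-k)$. Thus any sublogarithmic dependence already forces Shannon's entropy. For Knapsack with capacity $C$, the worst case is asymptotic to $\Delta\log C$ when two lists are interleaved in different ways, and arbitrary reorderings lose at most a further factor $\lceil\log_2 n\rceil$. For the layers themselves, we deduce that Gini or Tsallis regularization can give outputs with disjoint supports on two orderings of the same Knapsack instance.
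\end{abstract}

\section{Introduction}

A layer that selects a subset of items should ideally return the same subset however the items are listed. The hard Knapsack and Top-$k$ operators behave in this way, but they provide no useful gradient. \citet{vivier2026a} make them differentiable by replacing each maximum in their dynamic program (DP) with a maximum smoothed by a regularizer $\Omega$. Since the DP reads the items one at a time, this can break the symmetry between them.

Their Proposition~1 says exactly when it does. If $\Omega$ is convex, separable and zero at the vertices of the simplex, then the operators are permutation-equivariant if and only if $\Omega$ is a nonnegative multiple of Shannon's negative entropy. This excludes all the sparse regularizers, which are the ones that perform best in their autoencoder experiment. The characterization does not say how much is lost. It is compatible with an order dependence that stays bounded, and with one that grows linearly in the number of items.

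In this work, we replace the characterization with a quantitative law, of which it is the zero case. We call \emph{defect} the largest change of the smoothed value under reordering, and we compare it with the \emph{spread} $\Delta$ of the regularizer, which vanishes only for Shannon's entropy. Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:topk}, we prove our main result: the Top-$k$ defect is asymptotic to $\frac{\Delta}{2}\log\min(k,n-k)$ (Proposition~\ref{prop:topk}). The upper bound is explicit at every size. The regularizer need not be separable, differentiable or strictly convex.
\item In Section~\ref{sec:knapsack}, we bound the Knapsack defect by $\Delta\lceil\log_2n\rceil\log(C+1)$, and construct instances on which it reaches $(\Delta-o(1))\log C$. We remove the factor $\lceil\log_2n\rceil$ in three cases, one of them with the exact constant (Proposition~\ref{prop:knapsack}).
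\item In Section~\ref{sec:exact}, we show that exact equivariance on any single nontrivial instance forces Shannon's entropy (Proposition~\ref{prop:exact}).
\item In Section~\ref{sec:layers}, we transfer these results from the values to the operators (Proposition~\ref{prop:layers}).
\end{itemize}

\section{Background and Related Work}

\paragraph{Smoothed maximum operators.}
For $\Omega:\triangle^2\to\RR$, we write $\psi(q)\triangleq\Omega(q,1-q)$. We call $\Omega$ \emph{admissible} if $\psi$ is convex and continuous on $[0,1]$, with $\psi(0)=\psi(1)=0$. Separability would add the symmetry $\psi(q)=\psi(1-q)$, which we do not require. Following \citet{mensch2018}, let
\[
\maxo(s,t)\triangleq\max_{q\in[0,1]}\{qs+(1-q)t-\psi(q)\},\qquad \maxo(s,-\infty)\triangleq s.
\]
Shannon regularization $\Omega=-\gamma H^s$ corresponds to $\psi=-\gamma h$, where $h(q)\triangleq-q\log q-(1-q)\log(1-q)$.

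\paragraph{Knapsack and Top-$k$ operators.}
Fix item values $\thetav\in\RR^n$, an integer capacity $C\geq1$ and integer weights $0\leq w_i\leq C$. \citet{vivier2026a} consider the recursion
\begin{equation}\label{eq:dp}
V[i,c]\triangleq\begin{cases}V[i-1,c]&\text{if }w_i>c,\\ \maxo\bigl(\theta_i+V[i-1,c-w_i],\,V[i-1,c]\bigr)&\text{otherwise.}\end{cases}
\end{equation}
For Knapsack, the feasible set is $\cY=\{\y\in\{0,1\}^n\mid\langle\w,\y\rangle\leq C\}$, the recursion starts from $V[0,c]=0$, and $\mathsf{max}^C_{\w,\Omega}(\thetav)\triangleq V[n,C]$. For Top-$k$ with $1\leq k<n$, the set $\cY$ consists of the binary vectors with exactly $k$ ones. One takes $\w=\1$, $V[0,0]=0$ and $V[0,c]=-\infty$ for $c\geq1$, and $\mathsf{max}^k_{\1,\Omega}(\thetav)\triangleq V[n,k]$. Both values are convex in $\thetav$. The operators $\ycwo$ and $\yko$ are their gradients when $\Omega$ is strictly convex, and we read them as subdifferentials otherwise.

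\paragraph{Characterizations of Shannon's entropy.}
The closest result to ours is Proposition~1 of \citet{vivier2026a}. Its proof deduces from an instance with three items that $\maxo$ is associative, and concludes with a lemma of \citet{mensch2018}. \citet{vivier2026b} give a related characterization for regularized neighborhood search. Both rest on exact functional equations, in the tradition of \citet{tverberg1958} and \citet{aczel1975}.

\paragraph{Scanning orders in sequential prediction.}
\citet{cohen2007} study how the cumulative loss of predicting a fixed binary random field depends on the scanning order. They subtract a multiple of the entropy, whose contribution is independent of the order, and bound the remainder uniformly. In our setting, this gives a bound linear in $n$. We borrow the subtraction, but compare curvatures instead of values. The extreme ratios between the curvature of a loss and that of the log loss are known in prediction theory as its mixability and fundamentality constants \citep{haussler1998,vovk2015}. The numbers $\gamma_\pm$ below are essentially their reciprocals.

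\paragraph{Online selection.}
If $U$ is uniform on $(0,1)$, then $\maxo(s,t)=\EE\max(s-\psi'(U),t)$. Hence \eqref{eq:dp} also solves an online selection problem with independent random values. For identically distributed arrivals, logarithmic regret against an offline benchmark goes back to \citet{lueker1998}; see \citet{bray2019} and \citet{zhang2026} for later results. Our logarithm has the same source, namely the cost of meeting a budget exactly, and Lemma~\ref{lem:cold} uses the re-solving policy of that literature. We compare two arrival orders with each other, uniformly over all item values. \citet{ezra2022} study the different question of what is lost when the order is unknown.

\section{Item Orders as Sampling Orders}

\paragraph{Equivariance defect.}
A permutation $\sigma\in S_n$ gives a new listing $(\sigma(\thetav),\sigma(\w))$ of the same items. We denote its smoothed value by
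\[
F_\sigma(\thetav)\triangleq\mathsf{max}^C_{\sigma(\w),\Omega}(\sigma(\thetav))\quad\text{(Knapsack)},\qquad F_\sigma(\thetav)\triangleq\mathsf{max}^k_{\1,\Omega}(\sigma(\thetav))\quad\text{(Top-$k$)}.
\]

\begin{definition}[Equivariance defect]
The defect of an instance is
\[
\max_{\sigma,\tau\in S_n}\ \sup_{\thetav\in\RR^n}\ |F_\sigma(\thetav)-F_\tau(\thetav)|.
\]
We write it $D^C_\w(\Omega)$ for Knapsack and $D^k_n(\Omega)$ for Top-$k$.
\end{definition}

\paragraph{Variational form.}
The ancestral sampler of \citet{vivier2026a} decides the items from the end of the list to its beginning. Let $P_\sigma(i)$ be the set of items \emph{decided before} item $i$, that is, listed after it by $\sigma$. For a law $\pi$ on $\{0,1\}^n$ and $Y\sim\pi$, let
\[
Q_i\triangleq\EE[Y_i\mid Y_{P_\sigma(i)}],\qquad J_\sigma(\pi)\triangleq\sum_{i=1}^n\EE\,\psi(Q_i).
\]
For a nonempty set $\cZ\subseteq\{0,1\}^n$, let
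\begin{equation}\label{eq:var}
F^\cZ_\sigma(\thetav)\triangleq\max_{\pi\text{ on }\cZ}\ \bigl\{\langle\thetav,\EE_\pi Y\rangle-J_\sigma(\pi)\bigr\}.
\end{equation}

\begin{proposition}[Variational form and faces]\label{prop:var}
Let $\Omega$ be admissible and $\sigma\in S_n$.
\begin{enumerate}
\item The function $J_\sigma$ is convex and continuous, and $F_\sigma=F_\sigma^\cY$.
\item Let $\uv\in\RR^n$, let $M\triangleq\max_{\y\in\cY}\langle\uv,\y\rangle$, and let $\cZ$ be the set of maximizers. For all $\thetav$, we have $F_\sigma(\thetav+t\uv)-tM\to F^\cZ_\sigma(\thetav)$ as $t\to+\infty$.
\end{enumerate}
\end{proposition}

The first part is the usual Bellman principle for regularized decision processes \citep{geist2019}. We include a proof in Appendix~\ref{pf:var}. We call a set $\cZ$ as in the second part a \emph{face}. Any gap $F_\sigma^\cZ(\thetav)-F_\tau^\cZ(\thetav)$ on a face is a lower bound on the defect.

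Taking $\cZ$ to be a single point has two consequences. First, $F_\sigma-F_\tau$ cannot be a nonzero constant, so \emph{the operator is equivariant on an instance if and only if the defect is zero}. Second, the conjugate of $F_\sigma$ vanishes on $\cY$. The Fenchel-Young loss \citep{blondel2020} with target $\y\in\cY$ is thus $F_\sigma(\thetav)-\langle\thetav,\y\rangle$, and the defect is the largest change of this training loss under reordering.

\section{Order Dependence of the Smoothed Values}

\subsection{Spread of a regularizer}

\begin{definition}[Temperatures and spread]
For an admissible $\Omega$, let
\[
\gamma_-\triangleq\sup\{\gamma\geq0\mid\psi+\gamma h\text{ is convex}\},\qquad\gamma_+\triangleq\inf\{\gamma\geq0\mid\psi+\gamma h\text{ is concave}\},
\]
with $\inf\emptyset=\infty$. The spread of $\Omega$ is $\Delta\triangleq\gamma_+-\gamma_-$.
\end{definition}

Evaluating at $q=\frac12$ gives $\gamma_-\leq-\psi(\frac12)/\log2\leq\gamma_+$, so $\Delta\in[0,\infty]$. Both extrema are attained when finite. If $\Delta=0$, then $\psi+\gamma_-h$ is affine and vanishes at $0$ and $1$. Therefore $\Delta=0$ if and only if $\Omega=-\gamma H^s$ for some $\gamma\geq0$.

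If $\psi$ is twice differentiable on $(0,1)$, then $\gamma_-$ and $\gamma_+$ are the infimum and supremum of $q(1-q)\psi''(q)$. This quantity is a local temperature: it is the strength of the Shannon regularizer that has the same curvature as $\psi$ at $q$.

\subsection{Top-$k$ case}\label{sec:topk}

Let $\kappa\triangleq\min(k,n-k)$, and define
\begin{equation}\label{eq:T}
T_{n,k}\triangleq n\,h(k/n)-\log\binom nk\ \leq\ \frac12\log\frac{8k(n-k)}{n}\ \leq\ \frac12\log(8\kappa).
\end{equation}
The first inequality is a standard estimate of binomial coefficients \citep[Chapter~10, Lemma~7]{macwilliams1977}.

\begin{proposition}[Sharp Top-$k$ defect]\label{prop:topk}
Let $\Omega$ be admissible. For all $1\leq k<n$, we have $D^k_n(\Omega)\leq\Delta\,T_{n,k}$. Moreover,
\[
\frac{D^k_n(\Omega)}{\log\kappa}\ \longrightarrow\ \frac\Delta2\ \in[0,\infty]\qquad\text{as }\kappa\to\infty.
\]
In particular, $D_n^k(\Omega)=o(\log\kappa)$ along some sequence with $\kappa\to\infty$ if and only if $\Omega=-\gamma H^s$ for some $\gamma\geq0$.
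\end{proposition}

We prove this in Appendix~\ref{pf:topk}. For the upper bound, we replace an optimal law by the maximum-entropy law with the same mean, whose coordinates are almost independent. For the lower bound, we use two groups of items whose local temperatures are close to $\gamma_-$ and $\gamma_+$. The group decided last has to meet the cardinality constraint, and pays for this at its own temperature. Table~\ref{tab:spread} gives the resulting constants.

\begin{table}[ht]
\centering
\caption{Top-$k$ defect of the three regularizers used by \citet{vivier2026a}.}
\label{tab:spread}
\begin{tabular}{lcccc}
\toprule
Regularizer&$\psi(q)$&$\gamma_-$&$\gamma_+$&$D_n^k(\Omega)$\\
\midrule
Shannon&$-\gamma h(q)$&$\gamma$&$\gamma$&$0$\\
Gini&$-\gamma q(1-q)$&$0$&$\gamma/2$&$\sim\frac{\gamma}{4}\log\kappa$\\
$1.5$-Tsallis&$\frac{4\gamma}3\bigl(q^{3/2}+(1-q)^{3/2}-1\bigr)$&$0$&$\gamma/\sqrt2$&$\sim\frac{\gamma}{2\sqrt2}\log\kappa$\\
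\bottomrule
\end{tabular}
\end{table}

\subsection{Knapsack case}\label{sec:knapsack}

With unequal weights, maximum-entropy laws can be far from independent, since one heavy item may exclude many light ones. A different argument is needed. We call two listings \emph{interleavings} of one another if they agree on the relative order within some set $A$ of items, and also within its complement. Swapping the two halves of a list is an example.

\begin{proposition}[Knapsack defect]\label{prop:knapsack}
Let $\Omega$ be admissible, and let $n\geq2$.
\begin{enumerate}
\item If $\sigma$ and $\tau$ are interleavings, then $|F_\sigma(\thetav)-F_\tau(\thetav)|\leq\Delta\log(C+1)$ for all $\w$ and $\thetav$.
\item If $\w$ takes $d$ distinct values, then, with $\gamma_+/0\triangleq\infty$,
\[
D^C_\w(\Omega)\leq\Delta\log(C+1)\cdot\min\Bigl\{\lceil\log_2n\rceil,\ \frac{2\gamma_+}{\gamma_-},\ \frac{5d}2\Bigr\}.
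\]
\item Fix $0<\Delta'<\Delta$. For all large $C$, there is an instance of capacity $C$ with $\cO(\log C)$ items, together with interleavings $\sigma,\tau$ and values $\thetav$, such that $F_\sigma(\thetav)-F_\tau(\thetav)\geq\Delta'\log C$.
\end{enumerate}
\end{proposition}

For $0<\Delta<\infty$, the worst case over interleavings is therefore asymptotic to $\Delta\log C$, twice the Top-$k$ rate. If also $\gamma_->0$, the worst case over all listings is $\Theta(\log C)$, however many items there are. The proof, in Appendix~\ref{pf:knapsack}, uses the fact that two sets of items interact only through the capacity used by one of them, which carries at most $\log(C+1)$ nats.

\subsection{Exact equivariance}\label{sec:exact}

The lower bounds above concern large instances. The next result covers every size.

\begin{proposition}[Equivariance on a single instance]\label{prop:exact}
Let $\Omega$ be admissible. Fix any Knapsack instance with $\sum_iw_i>C$, or any Top-$k$ instance with $n\geq3$. The operator is permutation-equivariant on this instance if and only if $\Omega=-\gamma H^s$ for some $\gamma\geq0$.
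\end{proposition}

Appendix~\ref{pf:exact} contains the proof. The conditions on the instance cannot be removed. If all the items fit, every admissible regularizer is equivariant, and for Top-$1$ with $n=2$, every symmetric one is.

\section{Order Dependence of the Layers}\label{sec:layers}

We now turn to the outputs of the layers. For Top-$k$, we compare them with the regularized linear program
\[
\bar\y(\thetav)\triangleq\operatorname*{argmax}_{\muv\in\conv(\cY)}\Bigl\{\langle\thetav,\muv\rangle-\sum_{i=1}^n\psi(\mu_i)\Bigr\},
\]
which is equivariant by construction. Operators of this kind appear in \citet{amos2019} and \citet{sander2023}.

\begin{proposition}[Order dependence of the operators]\label{prop:layers}
Let $\Omega$ be admissible and strictly convex, with $\Delta>0$.
\begin{enumerate}
\item There is $c_\Omega>0$ such that, for all large $\kappa$,
\[
\sup_{\thetav,\sigma}\ \bigl\|\yko(\sigma(\thetav))-\sigma(\yko(\thetav))\bigr\|_1\geq c_\Omega\log\kappa.
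\]
\item If $\psi$ is $\rho$-strongly convex, then $\|\yko(\thetav)-\bar\y(\thetav)\|_2^2\leq2\gamma_+T_{n,k}/\rho$ for all $\thetav$.
\item Let $\varepsilon>0$, let $C$ be large, and let $\w=(1,\dots,1,C)\in\NN^{2C+1}$. There are values $\thetav$ and a permutation $\sigma$ of the first $2C$ items such that
\[
\bigl(\ycwo(\thetav)\bigr)_{2C+1}\geq1-\varepsilon\qquad\text{and}\qquad\bigl(\ycwo(\sigma(\thetav))\bigr)_{2C+1}\leq\varepsilon.
\]
If $\psi$ is Lipschitz, this holds with $\varepsilon=0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{pf:layers}. Gini regularization shows how differently the two problems behave. The Top-$k$ output always lies within $\ell_2$ distance $\frac12\sqrt{\log(8\kappa)}$ of the Euclidean projection of $\thetav/(2\gamma)$ onto $\conv(\cY)$, a set of diameter $\sqrt{2\kappa}$. For Knapsack, one listing can give the whole capacity to the heavy item while another gives it none.

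\section*{Conclusion and Limitations}

The spread of a regularizer determines the order dependence of the smoothed Top-$k$ value, including the leading constant. It does the same for Knapsack under interleavings. The uniqueness of Shannon's entropy is the case of zero spread, and it survives when exact equivariance is weakened to a sublogarithmic error.

\paragraph{Limitations.}
For arbitrary Knapsack listings, we do not obtain the exact constant. When $\gamma_-=0$ and there are many distinct weights, our upper and lower bounds differ by a factor $\lceil\log_2n\rceil$, and we do not know whether it is needed. When $\Delta=\infty$, we show that the growth is superlogarithmic but do not identify its rate. Finally, the lower bounds are asymptotic and concern worst-case item values, so they do not predict the effect on a given dataset.

\begin{thebibliography}{99}\small
\bibitem[Acz\'el and Dar\'oczy(1975)]{aczel1975} J.~Acz\'el and Z.~Dar\'oczy. \emph{On Measures of Information and Their Characterizations}. Academic Press, 1975.
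\bibitem[Amos et~al.(2019)]{amos2019} B.~Amos, V.~Koltun, and J.~Z. Kolter. The limited multi-label projection layer. arXiv:1906.08707, 2019.
\bibitem[Anari et~al.(2018)]{anari2018} N.~Anari, S.~Oveis Gharan, and C.~Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In \emph{FOCS}, 2018.
\bibitem[Blondel et~al.(2020)]{blondel2020} M.~Blondel, A.~F.~T. Martins, and V.~Niculae. Learning with Fenchel-Young losses. \emph{JMLR}, 21, 2020.
\bibitem[Bray(2019)]{bray2019} R.~L. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917, 2019.
\bibitem[Cohen et~al.(2007)]{cohen2007} A.~Cohen, N.~Merhav, and T.~Weissman. Scanning and sequential decision making for multidimensional data, Part I: The noiseless case. \emph{IEEE Trans. Inf. Theory}, 53, 2007.
\bibitem[Ezra et~al.(2022)]{ezra2022} T.~Ezra, M.~Feldman, N.~Gravin, and Z.~G. Tang. ``Who is next in line?'' On the significance of knowing the arrival order in Bayesian online settings. arXiv:2202.09215, 2022.
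\bibitem[Geist et~al.(2019)]{geist2019} M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. In \emph{ICML}, 2019.
\bibitem[Haussler et~al.(1998)]{haussler1998} D.~Haussler, J.~Kivinen, and M.~K. Warmuth. Sequential prediction of individual sequences under general loss functions. \emph{IEEE Trans. Inf. Theory}, 44, 1998.
\bibitem[Hoeffding(1956)]{hoeffding1956} W.~Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 27, 1956.
\bibitem[Hoeffding(1963)]{hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Lueker(1998)]{lueker1998} G.~S. Lueker. Average-case analysis of off-line and on-line knapsack problems. \emph{J. Algorithms}, 29, 1998.
\bibitem[MacWilliams and Sloane(1977)]{macwilliams1977} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
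\bibitem[Mensch and Blondel(2018)]{mensch2018} A.~Mensch and M.~Blondel. Differentiable dynamic programming for structured prediction and attention. In \emph{ICML}, 2018.
\bibitem[Sander et~al.(2023)]{sander2023} M.~E. Sander, J.~Puigcerver, J.~Djolonga, G.~Peyr\'e, and M.~Blondel. Fast, differentiable and sparse top-$k$: a convex analysis perspective. In \emph{ICML}, 2023.
\bibitem[Tononi et~al.(1994)]{tononi1994} G.~Tononi, O.~Sporns, and G.~M. Edelman. A measure for brain complexity: relating functional segregation and integration in the nervous system. \emph{PNAS}, 91, 1994.
\bibitem[Tverberg(1958)]{tverberg1958} H.~Tverberg. A new derivation of the information function. \emph{Math. Scand.}, 6, 1958.
\bibitem[Vivier-Ardisson et~al.(2026a)]{vivier2026a} G.~Vivier-Ardisson, M.~E. Sander, A.~Parmentier, and M.~Blondel. Differentiable Knapsack and Top-$k$ operators via dynamic programming. arXiv:2601.21775, 2026.
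\bibitem[Vivier-Ardisson et~al.(2026b)]{vivier2026b} G.~Vivier-Ardisson, L.~Demonet, A.~Parmentier, and M.~Blondel. Regularized large neighborhood search. arXiv:2606.02294, 2026.
\bibitem[Vovk(2015)]{vovk2015} V.~Vovk. The fundamental nature of the log loss function. arXiv:1502.06254, 2015.
\bibitem[Wainwright and Jordan(2008)]{wainwright2008} M.~J. Wainwright and M.~I. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.}, 1, 2008.
\bibitem[Zhang(2026)]{zhang2026} J.~Zhang. Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150, 2026.
\bibitem[Zhang and Yeung(1998)]{zhang1998} Z.~Zhang and R.~W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inf. Theory}, 44, 1998.
\end{thebibliography}

\appendix

\paragraph{Notation.}
Logarithms are natural unless a base is shown. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy, and $\kl(q\|p)$ for the relative entropy of two Bernoulli laws. The total correlation of $Y\sim\pi$ is
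\[
\TC(\pi)\triangleq\sum_iH(Y_i)-H(Y)=\sum_iI(Y_i;Y_{P_\sigma(i)})=\min_{\nu\text{ product law}}\KL(\pi\|\nu),
\]
for any $\sigma$. For a random bit $X$ and a random variable $U$, we set $f[X\mid U]\triangleq\EE f(\EE[X\mid U])$. Thus $h[X\mid U]=H(X\mid U)$.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:var} (Variational form and faces)}\label{pf:var}

\begin{proof}
\textbf{Part 1.} The function $J_\sigma$ is a sum of terms $(s+t)\psi(t/(s+t))$, where $s,t\geq0$ are linear in $\pi$. This perspective of $\psi$, extended by $0$ at the origin, is convex and continuous.

For the identity $F_\sigma=F^\cY_\sigma$, it suffices to treat the original listing. Call $(y_{i+1},\dots,y_n)$ a \emph{history} if it extends to an element of $\cY$. The laws on $\cY$ are obtained by choosing, for each history, the probability $q$ that $Y_i=1$. This choice is free in $[0,1]$ if both values of $y_i$ give a history, and is forced to $0$ or $1$ otherwise. The objective in \eqref{eq:var} is $\EE\sum_i(\theta_iQ_i-\psi(Q_i))$.

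By induction on $i$, the best conditional expectation of the terms $1,\dots,i$, given a history with remaining capacity $c$, is $V[i,c]$. Indeed, a free choice gives the second line of \eqref{eq:dp}. A forced skip occurs when $w_i>c$, and gives the first line because $\psi(0)=0$. A forced pick occurs only for Top-$k$ with $c=i$. It gives $\theta_i+V[i-1,c-1]$ because $\psi(1)=0$, which agrees with \eqref{eq:dp} since $V[i-1,i]=-\infty$.

\textbf{Part 2.} We have
\[
F_\sigma(\thetav+t\uv)-tM=\max_{\pi\text{ on }\cY}\bigl\{\langle\thetav,\EE_\pi Y\rangle-J_\sigma(\pi)-t\,\EE_\pi[M-\langle\uv,Y\rangle]\bigr\}\geq F^\cZ_\sigma(\thetav).
\]
The first two terms are bounded, so a maximizer puts mass $\cO(1/t)$ outside $\cZ$. Every limit point of maximizers is therefore a law on $\cZ$. Dropping the nonpositive last term and using continuity shows that the upper limit is at most $F^\cZ_\sigma(\thetav)$.
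\end{proof}

We will use the following faces. Freeze some coordinates to $0$ or $1$, and optionally impose $\langle\w,\y\rangle=C$. If the resulting set is nonempty, it is a face: take $\uv$ equal to $-1$, $1$ and $0$ on the coordinates frozen to $0$, frozen to $1$ and free, and optionally add $\w$. Frozen coordinates do not affect $J_\sigma$, so we give them value $0$ and omit them when computing $F^\cZ_\sigma$.

\subsection{Proof of Proposition~\ref{prop:topk} (Sharp Top-$k$ defect)}\label{pf:topk}

\begin{proof}
\textbf{Upper bound.} We may assume $\Delta<\infty$. Let $\varphi\triangleq\psi+\gamma_-h$. Then $\varphi$ is convex and $\varphi+\Delta h$ is concave. Applying the conditional Jensen inequality to these two functions gives, for any bit $X$ and discrete random variables $U,U'$,
\begin{equation}\label{eq:compare}
0\ \leq\ \varphi[X\mid U,U']-\varphi[X\mid U]\ \leq\ \Delta\,I(X;U'\mid U).
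\end{equation}
The chain rule for entropy gives
\begin{equation}\label{eq:split}
J_\sigma(\pi)=\Phi_\sigma(\pi)-\gamma_-H(\pi),\qquad\text{where }\Phi_\sigma(\pi)\triangleq\sum_i\varphi[Y_i\mid Y_{P_\sigma(i)}].
\end{equation}

\begin{lemma}\label{lem:tc}
Let $\cY$ be the Top-$k$ feasible set and $\muv\in\conv(\cY)$. The maximum-entropy law $\pi'$ on $\cY$ with mean $\muv$ satisfies $\TC(\pi')\leq T_{n,k}$.
\end{lemma}

The proof is in Appendix~\ref{pf:tc}. Now let $\pi$ attain $F_\tau(\thetav)$ in \eqref{eq:var}, let $\muv$ be its mean, and let $\pi'$ be as in the lemma. By \eqref{eq:compare},
\begin{equation}\label{eq:sandwich}
\Phi_\tau(\pi)\geq\sum_i\varphi(\mu_i),\qquad\Phi_\sigma(\pi')\leq\sum_i\varphi(\mu_i)+\Delta\,\TC(\pi').
\end{equation}
The two laws have the same mean, and $H(\pi')\geq H(\pi)$. Hence
\[
F_\tau(\thetav)-F_\sigma(\thetav)\leq J_\sigma(\pi')-J_\tau(\pi)\leq\Delta\,T_{n,k}.
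\]

\textbf{Lower bound.} We may assume $\Delta>0$, and we allow $\Delta=\infty$. Fix real numbers $\gamma_-<\alpha<\beta<\gamma_+$. The constants in $\cO(\cdot)$ depend only on $\Omega$, $\alpha$ and $\beta$. We first find a point of high temperature and a point of low temperature, without differentiating $\psi$.

\begin{lemma}\label{lem:touch}
There are $p_\pm\in(0,1)$, $g_\pm\in\RR$ and $\delta>0$, with $[p_\pm-\delta,p_\pm+\delta]\subset(0,1)$, such that the convex functions $B_\pm(q)\triangleq\psi(q)-\psi(p_\pm)-g_\pm(q-p_\pm)$ are nonnegative on $[0,1]$ and satisfy
\[
B_+(q)\geq\beta\,\kl(q\|p_+)\ \text{ if }|q-p_+|\leq\delta,\qquad B_-(q)\leq\alpha\,\kl(q\|p_-)\ \text{ if }|q-p_-|\leq\delta.
\]
\end{lemma}

Let $b$ be a large integer. A \emph{block} consists of $m\triangleq b^2$ items. Of these, $m_+\triangleq\lfloor\delta m/8\rfloor$ are \emph{hot} and have value $g_+$. The other $m_-\triangleq m-m_+$ are \emph{cold} and have value $g_-$. Let $K\triangleq\lfloor p_+m_++p_-m_-\rfloor$. Denote by $\thetav^*$ the values of a block, or of a union of blocks. Since $g_\pm q-\psi(q)+B_\pm(q)$ does not depend on $q$, we have
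\begin{equation}\label{eq:cost}
\langle\thetav^*,\EE_\pi Y\rangle-J_\sigma(\pi)=\text{constant}-\Bigl(\sum_{i\text{ hot}}\EE B_+(Q_i)+\sum_{i\text{ cold}}\EE B_-(Q_i)\Bigr),
\end{equation}
where the constant depends on neither $\pi$ nor $\sigma$. We call the term in parentheses the \emph{cost}.

\begin{lemma}\label{lem:cold}
Suppose that the hot items of a block are decided before its cold items. Then some law on the $K$-subsets of the block has cost at most $\alpha\log b+\cO(1)$.
\end{lemma}

\begin{lemma}\label{lem:hot}
Let $Y_1,\dots,Y_{m_+}$ be random bits whose sum lies almost surely in a fixed residue class modulo $b$, and let $Q_i\triangleq\EE[Y_i\mid Y_1,\dots,Y_{i-1}]$. Then
\[
\sum_i\EE B_+(Q_i)\geq\beta\log b-\cO(\log\log b).
\]
\end{lemma}

These three lemmas are proved in Appendices~\ref{pf:touch}--\ref{pf:hot}. Take $b\triangleq\lfloor\sqrt\kappa\rfloor$, and form a block from $m\leq\kappa$ of the items. Among the others, freeze $k-K$ to $1$ and the rest to $0$. This is possible because $K\leq m\leq k\leq n-m$. The resulting face $\cZ$ consists of the $K$-subsets of the block.

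Let $\sigma$ decide the hot items before the cold ones, and let $\tau$ do the opposite. Lemma~\ref{lem:cold} bounds the minimum cost under $\sigma$. Under $\tau$, consider any law on $\cZ$ and condition on the cold items. The sum of the hot items is then fixed, so Lemma~\ref{lem:hot} applies. As $B_-\geq0$, we obtain from \eqref{eq:cost}
\begin{equation}\label{eq:gap}
F^\cZ_\sigma(\thetav^*)-F^\cZ_\tau(\thetav^*)\geq(\beta-\alpha)\log b-\cO(\log\log b).
\end{equation}
By Proposition~\ref{prop:var}, $\liminf_{\kappa\to\infty}D^k_n(\Omega)/\log\kappa\geq(\beta-\alpha)/2$. Letting $\alpha\downarrow\gamma_-$ and $\beta\uparrow\gamma_+$, and combining with the upper bound and \eqref{eq:T}, gives the stated limit.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:knapsack} (Knapsack defect)}\label{pf:knapsack}

\begin{proof}
Let $L\triangleq\log(C+1)$. In Parts 1 and 2, we may assume $\Delta<\infty$. We fix $\thetav$ and a law $\pi$ attaining $F_\tau(\thetav)$. Every law $\pi'$ on $\cY$ with the same mean as $\pi$ satisfies
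\begin{equation}\label{eq:transfer}
F_\tau(\thetav)-F_\sigma(\thetav)\leq J_\sigma(\pi')-J_\tau(\pi).
\end{equation}

\textbf{Part 1.} Suppose that $\sigma$ and $\tau$ agree within $A$ and within $A^c$. Let $W\triangleq\sum_{i\in A}w_iY_i\in\{0,\dots,C\}$. We use a conditionally independent coupling, as in \citet{zhang1998}. To sample from $\pi'$, draw $W$ as under $\pi$, then draw $Y_A$ and $Y_{A^c}$ independently from their conditional laws under $\pi$ given $W$. The first part weighs $W$ and the second weighs at most $C-W$, so $\pi'$ is a law on $\cY$.

The laws of $Y_A$ and of $(W,Y_{A^c})$ are unchanged, and so is the mean. Let $I_A$ and $I'_A$ be the values of $I(Y_A;Y_{A^c})$ under $\pi$ and $\pi'$. Since $W$ is a function of $Y_A$,
\[
I_A'=I(W;Y_{A^c})\leq\min(L,I_A),\qquad H(\pi')-H(\pi)=I_A-I_A'.
\]
Define
\[
\Phi^\circ\triangleq\sum_{i\in A}\varphi[Y_i\mid Y_{P_\tau(i)\cap A}]+\sum_{i\in A^c}\varphi[Y_i\mid Y_{P_\tau(i)\cap A^c}].
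\]
This number is the same under $\pi$ and $\pi'$, and it does not change if $\tau$ is replaced by $\sigma$. The left side of \eqref{eq:compare} gives $\Phi_\tau(\pi)\geq\Phi^\circ$. The right side, summed with the chain rule, gives
\[
\Phi_\sigma(\pi')\leq\Phi^\circ+\Delta\bigl(H(Y_A)+H(Y_{A^c})-H(\pi')\bigr)=\Phi^\circ+\Delta I_A'.
\]
By \eqref{eq:split} and \eqref{eq:transfer},
\begin{equation}\label{eq:cut}
F_\tau(\thetav)-F_\sigma(\thetav)\leq\Delta I_A'-\gamma_-(I_A-I_A')\leq\Delta L.
\end{equation}
Exchanging $\sigma$ and $\tau$ proves Part 1.

\textbf{Part 2, factor $\lceil\log_2n\rceil$.} We pass from $\tau$ to an arbitrary $\sigma$ by radix sort. Label each item with its position in $\sigma$, counted from $0$ and written with $\lceil\log_2n\rceil$ binary digits. Starting from $\tau$, sort the list stably by each digit, from the least to the most significant. This ends at $\sigma$. Each pass preserves the order among the items with digit $0$ and among those with digit $1$. By Part 1, it changes the value by at most $\Delta L$.

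\textbf{Part 2, factor $2\gamma_+/\gamma_-$.} Assume $\gamma_->0$. The first inequality in \eqref{eq:cut} holds for every set $A$ when $\sigma=\tau$, and then reads $0\leq\gamma_+I_A'-\gamma_-I_A$. Therefore the optimal law $\pi$ satisfies
\begin{equation}\label{eq:allcuts}
I(Y_A;Y_{A^c})\leq\frac{\gamma_+}{\gamma_-}L\qquad\text{for all }A\subseteq\{1,\dots,n\}.
\end{equation}
We now average over $A$. (Averages of this kind were introduced as a measure of dependence by \citet{tononi1994}.) Let $\sigma$ be arbitrary and let $A$ be a uniformly random set. Put
\[
S_i\triangleq P_\tau(i)\cap A,\qquad S_i'\triangleq P_\sigma(i)\cup(A\setminus\{i\}).
\]
We have $S_i\subseteq P_\tau(i)$, $P_\sigma(i)\subseteq S_i'$ and $S_i\subseteq S_i'$. So, for each $A$, \eqref{eq:compare} gives
\begin{align*}
\varphi[Y_i\mid Y_{P_\sigma(i)}]-\varphi[Y_i\mid Y_{P_\tau(i)}]&\leq\varphi[Y_i\mid Y_{S_i'}]-\varphi[Y_i\mid Y_{S_i}]\\
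&\leq\Delta\bigl(H(Y_i\mid Y_{S_i})-H(Y_i\mid Y_{S_i'})\bigr).
\end{align*}
The sets $S_i$ and $S_i'$ are independent of the event $\{i\in A\}$, which has probability $\frac12$. By the chain rule,
\begin{align*}
\EE_A\sum_iH(Y_i\mid Y_{S_i})&=2\,\EE_A\sum_{i\in A}H(Y_i\mid Y_{S_i})=2\,\EE_AH(Y_A),\\
\EE_A\sum_iH(Y_i\mid Y_{S_i'})&=2\,\EE_A\sum_{i\notin A}H(Y_i\mid Y_{S_i'})=2\,\EE_AH(Y_{A^c}\mid Y_A).
\end{align*}
Since $A$ and $A^c$ have the same law, $J_\sigma(\pi)-J_\tau(\pi)\leq2\Delta\,\EE_AI(Y_A;Y_{A^c})$. We conclude with \eqref{eq:allcuts} and with \eqref{eq:transfer} for $\pi'=\pi$.

\textbf{Part 2, factor $5d/2$.} Group the items by weight. Let $U$ record the number of selected items in each group of positive weight. Each count is at most $C$, so $H(U)\leq dL$. To sample from $\pi'$, draw $U$ as under $\pi$, and then sample the groups independently. A group of positive weight follows the maximum-entropy law with the prescribed count and with means $\EE_\pi[Y_i\mid U]$. Items of weight zero are independent, with these same means.

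Then $\pi'$ is a law on $\cY$, and each pair $(Y_i,U)$ has the same law under $\pi$ and $\pi'$. As $U$ is a function of $Y$, subadditivity of entropy given $U$ shows that $H(\pi')\geq H(\pi)$. By Lemma~\ref{lem:tc} and \eqref{eq:T}, the total correlation of $\pi'$ given $U$ is at most $\frac d2\log(8C)\leq\frac{3d}2L$; groups that are empty or full contribute zero. Applying both sides of \eqref{eq:compare}, first under $\pi'$ and then under $\pi$, gives
\begin{align*}
\Phi_\sigma(\pi')&\leq\sum_i\varphi[Y_i\mid U,Y_{P_\sigma(i)}]\leq\sum_i\varphi[Y_i\mid U]+\tfrac{3d}2\Delta L,\\
\sum_i\varphi[Y_i\mid U]&\leq\sum_i\varphi[Y_i\mid U,Y_{P_\tau(i)}]\leq\Phi_\tau(\pi)+\Delta\,I(Y;U)\leq\Phi_\tau(\pi)+d\Delta L.
\end{align*}
The bound follows from \eqref{eq:split} and \eqref{eq:transfer}.

\textbf{Part 3.} Choose $\gamma_-<\alpha<\beta<\gamma_+$ and $\Delta''$ with $\Delta'<\Delta''<\beta-\alpha$. Fix $b$ so large that the lower bound of Lemma~\ref{lem:hot} exceeds the upper bound of Lemma~\ref{lem:cold} by at least $\Delta''\log b$. For large $C$, take $r\triangleq\lfloor\log_bC\rfloor-2$ blocks, and give weight $b^j$ to all items of block $j\in\{0,\dots,r-1\}$. We have
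\[
C'\triangleq K\sum_{j<r}b^j<b^{r+2}\leq C.
\]
Add one item of weight $C-C'$, for a total of $rb^2+1=\cO(\log C)$ items. Freeze it to $1$ and saturate the capacity. If $N_j$ is the number of items selected in block $j$, the resulting face $\cZ$ is defined by
\begin{equation}\label{eq:digits}
\sum_{j<r}b^jN_j=C'.
\end{equation}
Both listings decide the added item first, followed by blocks $0,1,\dots,r-1$. Within each block, $\sigma$ decides the hot items first and $\tau$ decides the cold items first, with the same order inside each of these two groups. They are interleavings, with $A$ the set of all hot items.

Under $\sigma$, sample the blocks independently from the law of Lemma~\ref{lem:cold}. Then $N_j=K$ for all $j$, so \eqref{eq:digits} holds, and the costs add up. Under $\tau$, take any law on $\cZ$. Reducing \eqref{eq:digits} modulo $b^{j+1}$ shows that $N_0,\dots,N_{j-1}$ determine $N_j$ modulo $b$. Hence Lemma~\ref{lem:hot} applies to the hot items of block $j$, conditionally on everything decided before them. Summing over the blocks in \eqref{eq:cost} yields
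\[
F^\cZ_\sigma(\thetav^*)-F^\cZ_\tau(\thetav^*)\geq r\Delta''\log b\geq\Delta''(\log C-3\log b).
\]
This exceeds $\Delta'\log C$ for large $C$. Proposition~\ref{prop:var} then provides $\thetav$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact} (Equivariance on a single instance)}\label{pf:exact}

\begin{proof}
$\bullet$ ($\impliedby$) If $\Omega=-\gamma H^s$, then $J_\sigma(\pi)=-\gamma H(\pi)$ for every $\sigma$, so the defect is zero.

$\bullet$ ($\implies$) Suppose that the defect is zero. We find a face with three points. For Knapsack, let $S$ be an inclusion-minimal set of weight greater than $C$. It contains two distinct items $i,j$, because each weight is at most $C$. Freeze $S\setminus\{i,j\}$ to $1$ and $S^c$ to $0$. By minimality, the face is given by $(y_i,y_j)\in\{(0,0),(1,0),(0,1)\}$. For Top-$k$ with $n-k\geq2$, leave three items $i,j,l$ free, and freeze $k-1$ others to $1$ and the rest to $0$. Give $l$ value $0$ and decide it last. It is then determined by $(y_i,y_j)$ and can be omitted, so we get the same three points.

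A law on this face is determined by $x=\EE Y_i$ and $y=\EE Y_j$. If $i$ is decided before $j$, then $J_\sigma=\psi(x)+(1-x)\psi(y/(1-x))$. This function is convex and continuous on a triangle, so it is determined by its conjugate $F^\cZ_\sigma$. By Proposition~\ref{prop:var}, the conjugate does not depend on $\sigma$. Hence
\[
\psi(x)+(1-x)\psi\Bigl(\frac y{1-x}\Bigr)=\psi(y)+(1-y)\psi\Bigl(\frac x{1-y}\Bigr)\qquad\text{for }x,y\in[0,1),\ x+y\leq1.
\]
This is the fundamental equation of information. Its Lebesgue-integrable solutions with $\psi(0)=\psi(1)$ are the multiples of $h$ (\citealp{tverberg1958}; \citealp[Chapter~3]{aczel1975}). Convexity gives $\psi=-\gamma h$ with $\gamma\geq0$.

It remains to treat Top-$k$ with $k=n-1\geq2$. Complementing all bits in \eqref{eq:var} turns it into Top-$1$ with regularizer $q\mapsto\psi(1-q)$ and values $-\thetav$, up to a term common to all listings. The previous case applies, and $h$ is symmetric.
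\end{proof}

\subsection{Proof of Proposition~\ref{prop:layers} (Order dependence of the operators)}\label{pf:layers}

\begin{proof}
Strict convexity makes $\maxo$, and hence each $F_\sigma$, continuously differentiable.

\textbf{Part 1.} Take $\cZ$, $\sigma$, $\tau$ and $\thetav^*$ from \eqref{eq:gap}. Let $\uv$ define the face $\cZ$, and let $G\triangleq F_\sigma-F_\tau$. The face is invariant under permutations of the block, so $F_\sigma^\cZ(\bm0)=F_\tau^\cZ(\bm0)$. For large $\kappa$, and then large $t$, Proposition~\ref{prop:var} gives
\[
G(t\uv+\thetav^*)-G(t\uv)\geq\tfrac14(\beta-\alpha)\log\kappa.
\]
By the mean value theorem, the left side is at most $\max(|g_+|,|g_-|)\,\|\nabla G(\thetav)\|_1$ for some $\thetav$. The numbers $g_\pm$ do not depend on $n$ or $k$. Finally,
\[
\nabla G(\thetav)=\sigma^{-1}\bigl(\yko(\sigma(\thetav))\bigr)-\tau^{-1}\bigl(\yko(\tau(\thetav))\bigr).
\]
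This proves the claim, with values $\tau(\thetav)$ and permutation $\sigma\circ\tau^{-1}$.

\textbf{Part 2.} We may assume $\gamma_+<\infty$. Let $f(\muv)\triangleq\langle\thetav,\muv\rangle-\sum_i\psi(\mu_i)$, and write $\y$ and $\bar\y$ for $\yko(\thetav)$ and $\bar\y(\thetav)$. The mean of an optimal law in \eqref{eq:var} is a subgradient of $F_{\mathrm{id}}$, so it equals $\y$. Jensen's inequality then gives $F_{\mathrm{id}}(\thetav)\leq f(\y)$.

Let $\pi'$ be the maximum-entropy law with mean $\bar\y$. By \eqref{eq:split} and the second inequality in \eqref{eq:sandwich}, $J_{\mathrm{id}}(\pi')\leq\sum_i\psi(\bar y_i)+\gamma_+\TC(\pi')$. Hence $F_{\mathrm{id}}(\thetav)\geq f(\bar\y)-\gamma_+T_{n,k}$. Since $\bar\y$ maximizes the $\rho$-strongly concave function $f$ on $\conv(\cY)$,
\[
\tfrac\rho2\|\y-\bar\y\|_2^2\leq f(\bar\y)-f(\y)\leq\gamma_+T_{n,k}.
\]

\textbf{Part 3.} Consider the Knapsack instance formed by the $2C$ unit-weight items. Its $C$-subsets form a face, so its defect is at least $D^C_{2C}(\Omega)$. This tends to infinity by Proposition~\ref{prop:topk}. Given $s>0$, for all large $C$ there are thus item values and two listings for which $V[2C,C]$ equals $v$ and $v'$, with $v'-v\geq2s$. List the heavy item last, with value $(v+v')/2$.

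As $V[2C,0]=0$, the last coordinate of the operator is $q^*(\frac{v'-v}2)$ in the first listing and $q^*(\frac{v-v'}2)$ in the second, where $q^*(z)$ maximizes $zq-\psi(q)$ on $[0,1]$. For $z\geq s$, comparison with $q=1$ and $q=0$ shows that $1-q^*(z)$ and $q^*(-z)$ are at most $\|\psi\|_\infty/s$. Both are zero if $s$ exceeds a Lipschitz constant of $\psi$. It remains to choose $s$ large enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tc}}\label{pf:tc}

Entropy bounds of this type are known for the bases of general matroids \citep{anari2018}. The form needed here follows from a theorem of \citet[Theorem~5]{hoeffding1956}: if a sum of $n$ independent Bernoulli variables has integer mean $k$, then it equals $k$ with probability at least $\binom nk(k/n)^k(1-k/n)^{n-k}=e^{-T_{n,k}}$.

\begin{proof}
At a fixed mean, maximizing entropy minimizes $\TC$. It therefore suffices to find one law with mean $\muv$ that satisfies the bound. By compactness and continuity, we may take $\muv$ in the relative interior of $\conv(\cY)$. Then $\muv$ is the mean of a Gibbs law $\pi(\y)\propto\exp\langle\bm\eta,\y\rangle$ on $\cY$ \citep[Theorem~3.3]{wainwright2008}.

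Adding a constant to all the $\eta_i$ does not change $\pi$. Choose it so that the numbers $\nu_i\triangleq(1+e^{-\eta_i})^{-1}$ sum to $k$, and let $\nu$ be the product law with these means. Then $\pi=\nu(\,\cdot\mid\cY)$, and Hoeffding's theorem gives $\TC(\pi)\leq\KL(\pi\|\nu)=-\log\nu(\cY)\leq T_{n,k}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:touch}}\label{pf:touch}

\begin{proof}
Since $\beta<\gamma_+$, the continuous function $\psi+\beta h$ is not concave. It therefore falls strictly below one of its chords $\ell$, of slope $\lambda$ say. On the interval spanned by this chord, $\psi+\beta h-\ell$ attains its minimum at an interior point $p_+$. Using the identity $h(q)=h(p)+h'(p)(q-p)-\kl(q\|p)$, we get, for $q$ near $p_+$,
\[
\psi(q)-\psi(p_+)\geq\bigl(\lambda-\beta h'(p_+)\bigr)(q-p_+)+\beta\,\kl(q\|p_+).
\]
Set $g_+\triangleq\lambda-\beta h'(p_+)$. The convex function $B_+$ has a local minimum equal to $0$ at $p_+$, so it is nonnegative.

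Since $\alpha>\gamma_-$, the function $\psi+\alpha h$ is not convex. The same argument with a maximum gives $p_-$ and $g_-$ such that $B_-\leq\alpha\,\kl(\cdot\|p_-)$ near $p_-$. As $B_-(p_-)=0$, the right derivative of $B_-$ at $p_-$ is at most $0$ and its left derivative is at least $0$. By convexity both vanish, so $B_-\geq0$. Any small enough $\delta$ works for both points.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cold}}\label{pf:cold}

\begin{proof}
Select the hot items independently with probability $p_+$, which costs nothing. Let $N$ be the number selected, and let $X\triangleq K-N$. For large $b$,
\[
|X-p_-m_-|\leq m_++1\leq\delta m_-/2,\qquad\EE(X-p_-m_-)^2\leq m_+/4+1.
\]
In particular, $0<X<m_-$. Select a uniformly random $X$-subset of the cold items.

When $t$ cold items remain, the conditional probability $Q_i$ of selecting the next one is the fraction of selected items among these $t$. Given $X$, this is the average of $t$ draws without replacement from a binary population with mean $X/m_-$. By \citet[Theorems~1 and~4]{hoeffding1963}, such an average deviates from its mean by more than $\delta/2$ with probability at most $2e^{-t\delta^2/2}$. So $\PP(|Q_i-p_-|>\delta)\leq2e^{-t\delta^2/2}$. These bounds are summable and $B_-$ is bounded. By Lemma~\ref{lem:touch}, the cost is thus at most
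\[
\alpha\sum_{i\text{ cold}}\EE\,\kl(Q_i\|p_-)+\cO(1).
\]
By the chain rule, this sum is the expected relative entropy between a uniform $X$-subset and $m_-$ independent Bernoulli$(p_-)$ variables. It equals
\[
-\EE\log\Bigl[\binom{m_-}{X}p_-^X(1-p_-)^{m_--X}\Bigr]=\EE\bigl[T_{m_-,X}+m_-\,\kl(X/m_-\|p_-)\bigr].
\]
By \eqref{eq:T}, the first term is at most $\frac12\log(2m)=\log b+\cO(1)$. The second has expectation $\cO(1)$, because $\kl(q\|p)\leq(q-p)^2/(p(1-p))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hot}}\label{pf:hot}

\begin{proof}
Let $S\triangleq\sum_i\EE B_+(Q_i)$. The comparison of $B_+$ with $\kl$ holds only near $p_+$, so we resample the steps at which it may fail. Call step $i$ \emph{bad} if $|Q_i-p_+|>\delta$. By convexity, a bad step has
\[
B_+(Q_i)\geq c_0\triangleq\min\{B_+(p_+-\delta),B_+(p_++\delta)\}>0.
\]
The expected number of bad steps is therefore at most $S/c_0$.

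Let $Z_1,\dots,Z_{m_+}$ be independent Bernoulli$(p_+)$ variables, independent of $Y$. Set $\tilde Y_i\triangleq Z_i$ at bad steps and $\tilde Y_i\triangleq Y_i$ at the others. Given $(Y_j,Z_j)_{j<i}$, the conditional mean $\tilde Q_i$ of $\tilde Y_i$ is $p_+$ at a bad step and $Q_i$ otherwise. These conditioning variables determine $(\tilde Y_j)_{j<i}$. The chain rule, the convexity of $\kl(\cdot\|p_+)$ and Lemma~\ref{lem:touch} thus give
\begin{equation}\label{eq:klupper}
\KL\bigl(\mathrm{law}(\tilde Y)\,\|\,\mathrm{law}(Z)\bigr)\leq\sum_i\EE\,\kl(\tilde Q_i\|p_+)\leq S/\beta.
\end{equation}

Let $\tilde R$ and $R$ be the residues of $\sum_i\tilde Y_i$ and $\sum_iZ_i$ modulo $b$. We show that $R$ is spread out and that $\tilde R$ is not. The binomial law of $\sum_iZ_i$ is unimodal, and its largest atom is $\cO(m_+^{-1/2})=\cO(1/b)$. In a residue class, set aside the point nearest to the mode on each side. Every other point has mass at most the average over the $b$ consecutive integers that start at it and run toward the mode. These windows are disjoint, so $\max_x\PP(R=x)\leq1/b+\cO(1/b)$.

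By assumption, $\tilde R$ is a function of the integer $E\triangleq\sum_i(\tilde Y_i-Y_i)$, and $\EE|E|\leq S/c_0$. Let $s\triangleq1+S/c_0$, and compare the law of $E$ with the law on $\mathbb Z$ proportional to $e^{-|x|/s}$. The normalizing constant is at most $3s$, so $H(\tilde R)\leq H(E)\leq1+\log(3s)$.

Applying the data processing inequality to \eqref{eq:klupper}, we obtain
\[
\frac S\beta\geq\KL\bigl(\mathrm{law}(\tilde R)\,\|\,\mathrm{law}(R)\bigr)\geq-H(\tilde R)-\log\max_x\PP(R=x)\geq\log b-\log(1+S/c_0)-\cO(1).
\]
If $S\geq\beta\log b$, there is nothing to prove. Otherwise $\log(1+S/c_0)=\cO(\log\log b)$, and the last display gives the claim.
\end{proof}

\end{document}
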